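\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bxi}{{\boldsymbol{\xi}}}

\title{Worst-Case Detection of Weak Displacement Shifts on the Ball:\\ The Critical Dimension Is Nine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hur and Liang model a weak distribution shift by moving a null $P$ a fraction $\epsilon$ of the way along the optimal transport geodesic toward a target $Q$. For regular distributions on the line, their test detects $\epsilon \gg n^{-1/2}$ from $n$ observations without knowing $Q$. We determine how far this guarantee extends. Let $P$ be any known distribution on the unit ball of $\R^d$, and let $Q$ be an unknown distribution on the ball whose Wasserstein distance from $P$ is at least a small constant. In the worst case over $P$, the smallest detectable $\epsilon$ is of order $n^{-1/2}$ for $d \le 8$, and of this order up to a polylogarithmic factor for $d = 9$. For $d \ge 10$, no test attains the parametric rate uniformly in $P$: the boundary is $n^{-8/(d+7)}$, up to one factor of $\log n$. A single absolutely continuous null exhibits the same exponent if the distance to the target may vanish polylogarithmically. The lower bound hides the displacement in many thin clusters along a hyperplane. The upper bound combines an entropy test with a covering theorem for the near-singular set of a convex function.
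\end{abstract}

\tableofcontents

\section{Introduction}

A weak distribution shift may move every individual by a small amount. \citet{HL} describe such a shift by the testing problem
\begin{equation}\label{eq:HL}
H_0: X_1,\ldots,X_n \overset{\mathrm{i.i.d.}}{\sim} P
\quad\text{vs.}\quad
H_1: X_1,\ldots,X_n \overset{\mathrm{i.i.d.}}{\sim} ((1-\epsilon)\mathrm{Id}+\epsilon T)_\# P,
\end{equation}
where $T$ is the optimal transport map from $P$ to a target $Q$. They fix $P \neq Q$ on $\R$, assuming that $P$ has a continuous positive density on a compact interval and that $T$ is Lipschitz. Their Wasserstein test has asymptotic power one if $n^{1/2}\epsilon\to\infty$ and trivial power if $n^{1/2}\epsilon\to0$. They emphasize that the test does not use $Q$. They also note that the model makes sense in $\R^d$, and they discuss removing the regularity assumptions.

This paper asks whether the rate $n^{-1/2}$ is a property of displacement interpolation itself, valid uniformly over all nulls on a ball and all unknown targets separated from them. The answer depends on the dimension. It is yes for $d\le8$, with no regularity at all, and no for $d\ge10$. We find the optimal exponent for every $d$.

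\subsection{Displacement interpolation and optimal transport}

Let $B_r$ be the closed ball of radius $r$ about the origin of $\R^d$. Let $\cP$ be the set of Borel probability measures on $B_1$, and let $\cC$ be the set of convex $1$-Lipschitz functions $\phi\colon\R^d\to\R$ with $\phi(0)=0$. A coupling $(X,Y)$ of $P,Q\in\cP$ is optimal if it minimizes $\E|Y-X|^2$, and the minimum is $W_2^2(P,Q)$. The associated displacement interpolation \citep{McCann} is
\[
P_t:=\text{the law of } X^{(t)}:=(1-t)X+tY,\qquad t\in[0,1].
\]
We use two standard facts \citep[Chapter 2]{Villani}. First, there is a potential $\phi\in\cC$ such that $Y\in\partial\phi(X)$ almost surely for every optimal coupling of $P$ and $Q$. Second, $(X,T(X))$ is optimal whenever there is a function $\psi$ such that
\begin{equation}\label{eq:criterion}
\psi(y)-\psi(x)-\langle T(x)-x,\,y-x\rangle+\tfrac12|y-x|^2\ge0
\end{equation}
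for all $x,y$ in a set of full $P$-measure. Indeed, \eqref{eq:criterion} makes $T$ a subgradient of a convex extension of $\psi+|\cdot|^2/2$.

The potential reveals the shift. For $\psi=\phi-|\cdot|^2/2$, the subgradient inequality gives $\psi(X^{(t)})-\psi(X)\ge(t-t^2/2)|Y-X|^2$, so
\begin{equation}\label{eq:signal}
\int\psi\dd(P_t-P)\ge\frac t2\,W_2^2(P,Q).
\end{equation}
If $Q$ is known, the sample mean of the bounded function $\psi$ therefore detects the shift once $t\,W_2^2(P,Q)\gg n^{-1/2}$, for every null and in every dimension. Any slower rate is the price of not knowing the target.

\subsection{A null that hides displacement}

The following informal calculation explains the exponent; the rigorous version is in Section~\ref{sec:lower}. Let $P$ consist of $N$ clusters along the hyperplane $\{x_1=0\}$, each with a Gaussian profile of width about $\epsilon^{1/2}$ in the coordinate $x_1$. The target flattens each cluster and places it at an independent random height of order one.

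At time $\epsilon$, each cluster has been translated by about $\epsilon$ and contracted by the factor $1-\epsilon$. At width $\epsilon^{1/2}$, the variance added by the random translation can equal the variance removed by the contraction. The average alternative then looks like the null. The map is optimal as long as the squared spacing of the clusters exceeds their width, which leaves room for $N\approx\epsilon^{-(d-1)/4}$ clusters. Each cluster changes by about $\epsilon$ in $\chi^2$-divergence, so detection requires
\[
n\gtrsim\sqrt N/\epsilon\approx\epsilon^{-(d+7)/8}.
\]
This exceeds $\epsilon^{-2}$ precisely when $d>9$. Most of our work goes into proving that no other null on the ball gives a worse exponent.

\subsection{Problem description}

For $P\in\cP$ and $\epsilon,\Delta\in(0,1]$, let $\cD(P,\epsilon,\Delta)$ be the set of all $P_t$ with $t\in[\epsilon,1]$, arising from any optimal coupling of $P$ with any $Q\in\cP$ such that $W_2(P,Q)\ge\Delta$. We study
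\begin{equation}\label{eq:problem}
H_0: X_1,\ldots,X_n \overset{\mathrm{i.i.d.}}{\sim} P
\quad\text{vs.}\quad
H_1: X_1,\ldots,X_n \overset{\mathrm{i.i.d.}}{\sim} P_t\ \text{ for some } P_t\in\cD(P,\epsilon,\Delta).
\end{equation}
A test may be randomized and may depend on $(P,\epsilon,\Delta)$. It does not know $t$, $Q$ or the coupling.

\subsection{Related literature}

\paragraph{Wasserstein distances for testing}
\citet{HMS} study multivariate Wasserstein goodness-of-fit tests. Sample complexity under Wasserstein separation was studied by \citet{DoBa} and \citet{DLW}, and recently under privacy constraints by \citet{LKP}. Since $\psi$ is $2$-Lipschitz on $B_1$, \eqref{eq:signal} gives $W_1(P,P_t)\ge\epsilon\Delta^2/4$. For fixed $\Delta$, the test of \citet{DLW} thus solves \eqref{eq:problem} at the rate $n^{-\min\{1/2,\,2/d\}}$, up to logarithms. This is the best earlier guarantee for arbitrary nulls that we know of, and we improve it polynomially for every $d\ge5$. The lower bounds in that literature allow arbitrary alternatives and do not apply to \eqref{eq:problem}. We know of no earlier lower bound for \eqref{eq:problem} beyond the parametric one.

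\paragraph{Singularities of convex functions}
\citet{CDM} show that the set where the gradient of a Lipschitz convex function varies by a constant within distance $\delta$ can be covered, in a bounded region, by $O(\delta^{-(d-1)})$ balls of radius $O(\delta)$. Lemma~\ref{lem:cover} covers such a set by only $O(\delta^{-(d-1)/2})$ regions on which the function is nearly affine. Its proof applies the net argument of \citet{Dudley74} and \citet{BI}, in the coordinates of \citet{Minty}, to level sets of a partial derivative.

\paragraph{Other tools}
Combining discrete identity tests across scales follows \citet{DoBa} and \citet{DLW}. We also use the packing argument of \citet{Dudley78} and the entropic Kneser--Poulsen theorem of \citet{AL}. The lower bound uses the second moment method \citep{IS,Paninski} and moment matching by Gauss quadrature, as in \citet{WY}.

\paragraph{Notation}
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and may change between occurrences. We write $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$, and $h$ denotes differential entropy. For a differentiable function $\Phi$, we put $D_\Phi(x,z)=\Phi(x)-\Phi(z)-\langle\nabla\Phi(z),x-z\rangle$.

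\section{Main Results}

\paragraph{Detection boundary}
We measure difficulty by the smallest interpolation parameter that some test can detect.

\begin{definition}
Let $\cR_n(P,\epsilon,\Delta)$ be the infimum, over all tests for \eqref{eq:problem}, of the Type I error plus the worst-case Type II error. It is nonincreasing in $\epsilon$. With $\inf\emptyset=1$, define
\[
\epsilon_n^*(P,\Delta)=\inf\{\epsilon\in(0,1]:\cR_n(P,\epsilon,\Delta)\le1/3\},
\qquad
\epsilon_n^*(\Delta)=\sup_{P\in\cP}\epsilon_n^*(P,\Delta).
\]
\end{definition}

\paragraph{Phase transition in the dimension}
The worst-case boundary has exponent $\min\{1/2,\,8/(d+7)\}$.

\begin{theorem}\label{thm:main}
For every $d\ge1$ there is $\Delta_d>0$ with the following property. Fix $\Delta\in(0,\Delta_d]$. There are $c,C>0$, depending only on $d$ and $\Delta$, such that for all large $n$:
\begin{itemize}
\item[(i)] if $d\le8$, then $c\,n^{-1/2}\le\epsilon_n^*(\Delta)\le C\,n^{-1/2}$;
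\item[(ii)] if $d=9$, then $c\,n^{-1/2}\le\epsilon_n^*(\Delta)\le C\,n^{-1/2}(\log n)^C$;
\item[(iii)] if $d\ge10$, then $n^{-8/(d+7)}/\log n\le\epsilon_n^*(\Delta)\le C\,n^{-8/(d+7)}$.
\end{itemize}
\end{theorem}

\begin{remark}
The upper bounds cover atomic and singular nulls, discontinuous transport maps, and couplings that split mass. The lower bound in (iii) needs none of these. Its nulls have densities that are continuous and bounded away from zero on their compact supports, and its transport maps are Lipschitz there. However, the supports are disconnected, and the nulls and their regularity constants depend on $n$.
\end{remark}

\paragraph{A single hard null}
The null need not depend on $n$ if the separation is allowed to vanish slowly.

\begin{theorem}\label{thm:single}
Let $d\ge10$. There is an absolutely continuous $P^\star\in\cP$ such that, for all large $n$,
\[
c\,n^{-8/(d+7)}/\log n\le\epsilon_n^*\big(P^\star,(\log n)^{-4}\big)\le C\,n^{-8/(d+7)}(\log n)^C.
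\]
\end{theorem}

By \eqref{eq:signal}, any known target at this separation can be detected at $\epsilon=Cn^{-1/2}(\log n)^8$. Thus not knowing the target costs a power of $n$, even for one fixed null.

\begin{remark}
One cannot fix both an absolutely continuous $P$ and $\Delta$ in such an example. For $\chi\in\cC$, the proof of \eqref{eq:signal} gives
\[
\int(\chi-|\cdot|^2/2)\dd(P_t-P)\ge t\Delta^2/2-2t\,\|\nabla\chi-\nabla\phi\|_{L^1(P)}.
\]
The gradients of functions in $\cC$ form a compact subset of $L^1(P)$, because locally uniform convergence of convex functions implies almost everywhere convergence of their gradients. Finitely many sample means therefore give $\epsilon_n^*(P,\Delta)=O(n^{-1/2})$, with a constant depending on $P$. Theorem~\ref{thm:main} shows that this constant can be made uniform in $P$ for $d\le8$, and that for small $\Delta$ it cannot for $d\ge10$.
\end{remark}

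\section{Minimax Analysis}

This section constructs the test and the hard nulls. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Preliminaries}

Let $U$ be uniform on $B_1$. For a convex function $\phi$ and $\delta\in(0,1]$, define
\[
u_{\phi,\delta}(x)=\frac{\E\,\phi(x+\delta U)-\phi(x)}{\delta}.
\]
This is nonnegative and linear in $\phi$, and it is at most $1$ if $\phi$ is $1$-Lipschitz. It is large only where the gradient of $\phi$ changes appreciably within distance $\delta$. Few tangent planes suffice to approximate $\phi$ on that set.

\begin{lemma}[Covering the near-singular set]\label{lem:cover}
Let $\Phi\colon\R^d\to\R$ be convex, $C^1$ and $2$-Lipschitz, and let $\delta,\eta\in(0,1]$. There are at most $C\eta^{-1}(\eta\delta)^{-(d-1)/2}$ points $z_j$ such that every $x\in B_2$ with $u_{\Phi,\delta}(x)>d\eta$ satisfies $D_\Phi(x,z_j)\le(d+1)\eta\delta$ for some $j$.
\end{lemma}

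These points depend on the function, which the test does not know. However, an average of convex functions is convex, so the lemma applies to the mean of any prior on $\cC$. A minimax argument then removes the dependence. For a probability measure $\mu$ on $\R^d$ and a finite Borel partition $\cA$ of $B_2$, let
\[
e_\mu(u,\cA)=\min_f\int_{B_2}|u-f|\dd\mu,
\]
where $f\colon B_2\to[0,1]$ ranges over the functions that are constant on each cell of $\cA$.

\begin{proposition}[One random partition for all potentials]\label{prop:partition}
Let $\mu$ be a Borel probability measure on $\R^d$ and let $\delta,\eta\in(0,1]$. There is a random Borel partition $\cA$ of $B_2$, taking finitely many values and having at most $C\eta^{-3d}\delta^{-(d-1)/2}$ cells, such that
\[
\E\,e_\mu(u_{\phi,\delta},\cA)\le\eta\qquad\forall\phi\in\cC.
\]
\end{proposition}

On each partition we use the following known result.

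\begin{lemma}[\citealp{VV,DGPP}]\label{lem:identity}
Let $\nu$ be a known distribution on $N$ points, $\theta>0$ and $\beta\in(0,1/3]$. If $n\ge C\sqrt N\,\theta^{-2}\log(1/\beta)$, there is a test of $\nu$ against $\{\nu':\TV(\nu,\nu')\ge\theta\}$, based on $n$ observations, with both errors at most $\beta$.
\end{lemma}

For $d\ge10$, partitions at scales much finer than $\epsilon^{1/2}$ have too many cells. We replace them by one sample mean. This is possible because displacement interpolation lowers entropy by at most $O(t)$ for small $t$, even after Gaussian smoothing. Let $G,G_1,G_2,\ldots$ be standard Gaussian vectors, independent of each other and of everything else.

\begin{lemma}[Entropy test]\label{lem:entropy}
Let $P\in\cP$, $\epsilon\in(0,1]$, $\sigma\in(0,1/2]$ and $n\ge C\epsilon^{-2}\log^2(1/\sigma)$. Let $p$ be the density of $X+\sigma G$, where $X\sim P$. Consider the test that rejects when
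\begin{equation}\label{eq:entropytest}
-\frac1n\sum_{i=1}^n\log p(X_i+\sigma G_i)>h(p)+\epsilon.
\end{equation}
Its Type I error is at most $1/20$. Its Type II error is at most $1/10$ against every displacement interpolation $P_t$ toward a target in $\cP$ for which $t\ge\epsilon$ and the density $q$ of $X^{(t)}+\sigma G$ satisfies $\TV(p,q)>\sqrt{6dt}$.
\end{lemma}

\subsection{Testing procedure and upper bound}

Let $Z=\sum_{j\ge1}2^{-j}U_j$, where the $U_j$ are independent copies of $U$. Then $Z$ is symmetric and takes values in $B_1$. Put $\delta_k=2^{-k}$, and let $K$ be the smallest integer such that
\begin{equation}\label{eq:K}
\delta_K\le
\begin{cases}
\Delta^2\epsilon/4,& d\le9,\\
\Delta^2\sqrt\epsilon/(8\sqrt{6d}),& d\ge10.
\end{cases}
\end{equation}
Let $L=17/\Delta^2$. For $0\le k\le K$, let $\mu_k$ be the law of $X+L\delta_kU$, with $X\sim P$ independent of $U$, and set
\[
b_k=\frac1{4(1+\min\{k,K-k\})^2},\qquad
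\eta_k=\frac{b_k\Delta^2}{480\,C_1L^d},\qquad
\theta_k=\frac{b_k\epsilon\Delta^2}{48\,\delta_k}.
\]
Here $C_1\ge1$ is the dimensional constant in \eqref{eq:stability} below. Note that $\sum_kb_k\le1$. The test proceeds as follows.
\begin{enumerate}
\item Let $\cA_0$ be the partition of $B_2$ by a grid of cubes of diameter $\eta_0$. For $1\le k\le K$, draw $\cA_k$ from Proposition~\ref{prop:partition} with parameters $(\mu_k,\delta_k,\eta_k)$, independently of the data.
\item For each $k$, add independent copies of $\delta_kZ$ to the observations and record their cells in $\cA_k$. Test the null distribution of these labels by Lemma~\ref{lem:identity}, with $\theta=\theta_k$ and $\beta=b_k/20$.
\item If $d\ge10$, also run \eqref{eq:entropytest} with $\sigma=\epsilon\Delta^2/(32\sqrt d)$.
\item Reject $H_0$ if any of these tests rejects.
\end{enumerate}

\begin{theorem}[Upper bound]\label{thm:upper}
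For every $P\in\cP$ and $\epsilon,\Delta\in(0,1]$, the Type I error and the worst-case Type II error of this test sum to at most $1/4$, provided that
\[
n\ge C\Delta^{-C}\cdot
\begin{cases}
\epsilon^{-2},& d\le8,\\
\epsilon^{-2}\log^C(e/\epsilon),& d=9,\\
\epsilon^{-(d+7)/8},& d\ge10.
\end{cases}
\]
\end{theorem}

A majority vote over $O(\log(1/\alpha))$ independent batches reduces both errors to any level $\alpha$.

\subsection{Hard nulls and lower bound}\label{sec:lower}

Let $H_0,H_1,\ldots$ denote, in this construction and its proof, the Hermite polynomials orthonormal under $N(0,1)$. Let $\xi$ follow the Gauss quadrature rule for $N(0,1)$ with $2d$ nodes. Thus $\xi$ takes values in the zeros of $H_{2d}$, none of which is $0$, and $\E H_k(\xi)=0$ for $1\le k<4d$. Put
\[
a=\frac1{2\max|\xi|}\le\frac12,\qquad \Delta_d=\frac a2\min|\xi|\in(0,1/4].
\]
For $d\ge10$ and large $n$, define
\[
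\epsilon=\epsilon_n=\frac{n^{-8/(d+7)}}{\log n},\qquad
\rho=\sqrt{\epsilon(2-\epsilon)},\qquad
s=\frac{a\epsilon}\rho\le\sqrt\epsilon,\qquad
w=2\sqrt{\epsilon\log n}.
\]
Inside the centered ball of radius $1/2$ in $\R^{d-1}$, choose closed balls $E_1,\ldots,E_N$ of radius $\sqrt w$, at mutual distances at least $2\sqrt w$, with
\begin{equation}\label{eq:N}
N\ge c\,w^{-(d-1)/2}\ge c\,n^{2(d-1)/(d+7)}.
\end{equation}
Write $x=(x_1,x')\in\R\times\R^{d-1}$. Under the null $P^{(n)}$, the coordinate $x_1$ is $N(0,s^2)$ conditioned on $[-w,w]$, and $x'$ is independent of $x_1$ and uniform on $\bigcup_jE_j$. Given independent copies $\bxi=(\xi_1,\ldots,\xi_N)$ of $\xi$, define
\[
T_\bxi(x)=(a\xi_j,x')\quad\text{for } x'\in E_j,
\qquad
P_\bxi=((1-\epsilon)\mathrm{Id}+\epsilon T_\bxi)_\#P^{(n)}.
\]

\begin{theorem}[Lower bound]\label{thm:lower}
Let $d\ge10$. For large $n$, every $P_\bxi$ belongs to $\cD(P^{(n)},\epsilon_n,\Delta_d)$. Moreover,
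\[
\TV\big((P^{(n)})^{\otimes n},\ \E_\bxi P_\bxi^{\otimes n}\big)\to0.
\]
In particular, $\cR_n(P^{(n)},\epsilon_n,\Delta_d)\to1$.
\end{theorem}

\section{Discussion}

\paragraph{Comparison with existing methods}
Against all alternatives at $W_1$-distance $\epsilon$, the worst-case sample size is $\epsilon^{-d/2}$ for $d>4$, up to logarithms \citep{DLW}. Displacement interpolation helps in two ways. Convexity of the potential reduces the number of cells needed at scale $\delta$ from $\delta^{-d}$ to $\delta^{-(d-1)/2}$. Scale $\delta$ then costs $\epsilon^{-2}\delta^{(9-d)/4}$ observations, which moves the critical dimension from four to nine. In addition, the entropy inequality lets the test stop at $\delta\approx\epsilon^{1/2}$ instead of $\delta\approx\epsilon$. Up to logarithms, the hard nulls have exactly this width and this number of clusters.

\paragraph{Remaining gaps}
For $d\ge9$ our bounds differ by logarithmic factors. In particular, we do not decide whether the exact order at $d=9$ is $n^{-1/2}$. The power of $\Delta$ in Theorem~\ref{thm:upper} is not optimized. The random partitions come from a minimax argument, and we do not claim that they can be computed efficiently.

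\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:cover}}
\begin{proof}
For $1\le i\le d$ and $\tau\in\eta\mathbb Z\cap[-2,2]$, let
\[
\Sigma_{i,\tau}=\{z\in B_{d+2}:\partial_i\Phi(z)=\tau\}.
\]
Let $M_i(z)\in\R^{d-1}$ be the vector $z+\nabla\Phi(z)$ with its $i$-th coordinate deleted. If $z,\tilde z\in\Sigma_{i,\tau}$, the $i$-th coordinate of $\nabla\Phi(z)-\nabla\Phi(\tilde z)$ vanishes. Applying $\langle v,\tilde v\rangle\le|v+\tilde v|^2/4$ to the other coordinates gives
\[
D_\Phi(z,\tilde z)\le D_\Phi(z,\tilde z)+D_\Phi(\tilde z,z)
=\langle z-\tilde z,\nabla\Phi(z)-\nabla\Phi(\tilde z)\rangle
\le\tfrac14|M_i(z)-M_i(\tilde z)|^2.
\]
In each $\Sigma_{i,\tau}$, choose a maximal set of points whose images under $M_i$ are $\sqrt{\eta\delta}$-separated. Since $|M_i|\le d+4$ there, each such set has at most $C(\eta\delta)^{-(d-1)/2}$ points. There are at most $5d/\eta$ pairs $(i,\tau)$. Let the $z_j$ be all the chosen points. By maximality, each $z\in\Sigma_{i,\tau}$ satisfies $D_\Phi(z,z_j)\le\eta\delta$ for some $z_j\in\Sigma_{i,\tau}$.

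Now fix $x\in B_2$, and consider the segments $I_i=\{x+re_i:|r|\le d\delta\}$, where $e_i$ is the $i$-th coordinate vector.

\textbf{Case I}: for every $i$, the function $\partial_i\Phi$ avoids $\eta\mathbb Z$ on $I_i$. By continuity it varies by at most $\eta$ there, so $D_\Phi(y,x)\le d\eta\delta$ for all $y\in I_i$. The point $x+\delta U$ is the average of the $d$ points $x+d\delta\langle U,e_i\rangle e_i\in I_i$. Since $\E U=0$ and $D_\Phi(\cdot,x)$ is convex,
\[
u_{\Phi,\delta}(x)=\delta^{-1}\E\,D_\Phi(x+\delta U,x)\le d\eta.
\]
There is nothing to prove for such $x$.

\textbf{Case II}: for some $i$, there is $z\in I_i$ with $\tau:=\partial_i\Phi(z)\in\eta\mathbb Z$. Take such a $z$ closest to $x$. Between $z$ and $x$ the function $\partial_i\Phi$ stays within $\eta$ of $\tau$, so $D_\Phi(x,z)\le d\eta\delta$. Choose $z_j\in\Sigma_{i,\tau}$ with $D_\Phi(z,z_j)\le\eta\delta$. We have
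\[
D_\Phi(x,z_j)=D_\Phi(x,z)+D_\Phi(z,z_j)+\langle\nabla\Phi(z)-\nabla\Phi(z_j),x-z\rangle.
\]
The last term is zero, because $x-z$ is parallel to $e_i$ and $\partial_i\Phi(z)=\partial_i\Phi(z_j)$. Hence $D_\Phi(x,z_j)\le(d+1)\eta\delta$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:partition}}
\begin{proof}
After rescaling $\eta$, it is enough to obtain the error bound $(d+4)\eta$. By the Arzel\`a--Ascoli theorem and mollification, there are convex, $1$-Lipschitz, $C^1$ functions $\phi_1,\ldots,\phi_M$ such that each $\phi\in\cC$ is within $\eta\delta/2$ of one of them, uniformly on $B_3$. Put $u_m=u_{\phi_m,\delta}$. Each $u_{\phi,\delta}$ is then within $\eta$ of some $u_m$ on $B_2$. It remains to achieve $\E\,e_\mu(u_m,\cA)\le(d+3)\eta$ for every $m$.

\textbf{Step 1: affine approximation under a prior.} Fix a probability vector $\lambda\in\R^M$. Let $\tilde\phi_m(x)=\E\,\phi_m(x+\delta U)$, so that $u_m=(\tilde\phi_m-\phi_m)/\delta$. Apply Lemma~\ref{lem:cover} to
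\[
\Phi=\sum_m\lambda_m(\phi_m+\tilde\phi_m).
\]
On $A_0=\{x\in B_2:u_{\Phi,\delta}(x)\le d\eta\}$, we have $\sum_m\lambda_mu_m\le u_{\Phi,\delta}\le d\eta$. Partition $B_2\setminus A_0$ into Borel sets $A_j\subset\{D_\Phi(\cdot,z_j)\le(d+1)\eta\delta\}$, $j\ge1$.

Fix $j\ge1$, and let $\ell_m$ be the first-order Taylor polynomial of $u_m$ at $z_j$. Then
\[
u_m-\ell_m=\delta^{-1}\big(D_{\tilde\phi_m}(\cdot,z_j)-D_{\phi_m}(\cdot,z_j)\big).
\]
Both terms in the parentheses are nonnegative. Let $\bar\ell_m$ be $\ell_m$ clipped to $[0,1]$. Since $0\le u_m\le1$,
\begin{equation}\label{eq:affine}
\sum_m\lambda_m|u_m(x)-\bar\ell_m(x)|\le\delta^{-1}D_\Phi(x,z_j)\le(d+1)\eta\qquad\forall x\in A_j.
\end{equation}

\textbf{Step 2: from affine to constant.} Consider the continuous pseudometric
\[
\mathsf d(x,y)=\sum_m\lambda_m|\bar\ell_m(x)-\bar\ell_m(y)|.
\]
It is the probability that the random set $\{\ell_m>\tau\}$ contains exactly one of $x$ and $y$, where $m\sim\lambda$ and $\tau\sim\mathrm{Unif}[0,1]$ are independent. Each such set is a half-space, the empty set or $\R^d$.

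Suppose that $I\ge2$ points have pairwise $\mathsf d$-distances greater than $\eta$. By a union bound, $k=\lceil2\eta^{-1}\log I\rceil$ independent random sets separate every pair with positive probability. But $k$ half-spaces in $\R^d$ produce at most $(k+1)^d$ membership patterns. Hence
\[
I\le(2+2\eta^{-1}\log I)^d\le C\eta^{-d}I^{1/2},
\]
so $I\le C\eta^{-2d}$. Using a maximal separated set, we can therefore split $A_j$ into at most $C\eta^{-2d}$ Borel cells, each within $\mathsf d$-distance $\eta$ of a center $y$.

Define $f_m=\bar\ell_m(y)$ on the cell with center $y$, for every $j\ge1$, and $f_m=0$ on $A_0$. By \eqref{eq:affine}, $\sum_m\lambda_m|u_m-f_m|\le(d+2)\eta$ everywhere on $B_2$. We have obtained a partition $\cA_\lambda$ with
\begin{equation}\label{eq:bayes}
\sum_m\lambda_m\,e_\mu(u_m,\cA_\lambda)\le(d+2)\eta.
\end{equation}
Since $2d+(d+1)/2\le3d$, it has at most $\bar N:=C\eta^{-3d}\delta^{-(d-1)/2}$ cells.

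\textbf{Step 3: removing the prior.} Let $V\subset\R^M$ be the convex hull of the vectors $(e_\mu(u_m,\cA))_{m\le M}$, over all Borel partitions $\cA$ with at most $\bar N$ cells. Suppose that $V$ misses the open convex set $\{v:\max_mv_m<(d+3)\eta\}$. A separating hyperplane then gives a probability vector $\lambda$ with $\langle\lambda,v\rangle\ge(d+3)\eta$ for all $v\in V$, which contradicts \eqref{eq:bayes}. So some finite mixture of partitions has expected error below $(d+3)\eta$ for every $m$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:entropy}}
\begin{proof}
Let $g$ be the density of $W+\sigma G$ for any $W$ with values in $B_1$. We have $g\le\sigma^{-d}$ everywhere, and $g\log^2g\le C\sqrt g$ on $\{g\le1\}$. Moreover $\int\sqrt g\le C$, by the Cauchy--Schwarz inequality with weight $(1+|x|)^{d+1}$. Thus $\int g\log^2g\le C\log^2(1/\sigma)$. If $W_1,\ldots,W_n$ are i.i.d.\ from $g$, Chebyshev's inequality and the assumption on $n$ give
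\begin{equation}\label{eq:cheb}
\mathbb P\Big(\Big|-\frac1n\sum_i\log g(W_i)-h(g)\Big|>\epsilon\Big)\le\frac1{20}.
\end{equation}
Taking $g=p$ bounds the Type I error.

Now suppose that $\TV(p,q)>\sqrt{6dt}$, which forces $t<1/6$. Theorem 1.7 of \citet{AL} states that
\[
h(F(W)+\sigma G)\le h(W+\sigma G)
\]
for every $1$-Lipschitz $F\colon\R^d\to\R^d$ and every random vector $W$ independent of $G$. Since $Y\in\partial\phi(X)$, we have $(1-t)X=F(X^{(t)})$, where $F$ is the proximal map of the convex function $y\mapsto t(1-t)\phi(y/(1-t))$. Proximal maps are $1$-Lipschitz. Hence
\begin{equation}\label{eq:entropydrop}
h(q)\ge h((1-t)X+\sigma G)=d\log(1-t)+h\Big(X+\frac{\sigma G}{1-t}\Big)\ge h(p)-2dt,
\end{equation}
where we used that adding independent noise does not decrease entropy.

Under $P_t$, the variables $W_i=X_i+\sigma G_i$ have density $q$. Since $\int\sqrt{pq}\le(1-\TV^2(p,q))^{1/2}\le e^{-3dt}$, Markov's inequality gives
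\[
\mathbb P\Big(\frac1n\sum_i\log\frac qp(W_i)\le4dt\Big)\le e^{2dnt}\Big(\int\sqrt{pq}\Big)^n\le e^{-n\epsilon}\le\frac1{20}.
\]
Combine this with \eqref{eq:cheb} for $g=q$ and with \eqref{eq:entropydrop}. With probability at least $9/10$, the statistic in \eqref{eq:entropytest} exceeds
\[
4dt+h(q)-\epsilon\ge h(p)+2dt-\epsilon\ge h(p)+\epsilon.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
\textbf{Step 1: sample size and Type I error.} Each $\cA_k$ has at most $C\eta_k^{-3d}\delta_k^{-(d-1)/2}$ cells. Lemma~\ref{lem:identity} therefore applies at level $k$ once
\[
n\ge C(b_k\Delta)^{-C}\,\epsilon^{-2}\,\delta_k^{(9-d)/4}.
\]
If $d\le8$, then $b_k^{-1}\le4(1+k)^2$ and $\delta_k^{(9-d)/4}\le2^{-k/4}$, so the right side is at most $C\Delta^{-C}\epsilon^{-2}$. If $d=9$, we use $b_k^{-1}\le4(1+K)^2$ and $K\le C\log(e/(\epsilon\Delta))$. If $d\ge10$, then $b_k^{-1}\le4(1+K-k)^2$ and $\delta_k=2^{K-k}\delta_K$, so the right side is at most
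\[
C\Delta^{-C}\epsilon^{-2}\delta_K^{(9-d)/4}\le C\Delta^{-C}\epsilon^{-(d+7)/8}.
\]
In this last case the condition of Lemma~\ref{lem:entropy} also holds, because $(d+7)/8>2$. Thus the assumed sample size suffices for every component test. The Type I error is at most $\sum_kb_k/20+1/20\le1/10$.

\textbf{Step 2: decomposing the signal.} Fix $P_t\in\cD(P,\epsilon,\Delta)$ with potential $\phi\in\cC$, and put $\psi=\phi-|\cdot|^2/2$. Write
\[
\Lambda(g)=\int g\dd(P_t-P),\qquad S_kg(x)=\E\,g(x+\delta_kZ).
\]
Let $u_k=u_{\phi,\delta_k}$ for $k\ge1$, and let $u_0=(2-\psi)/6$. On $B_2$, the function $u_0$ is $1$-Lipschitz and takes values in $[0,1]$.

The vector $2Z$ has the law of $U+Z$ with independent summands. Hence $S_{k-1}\phi-S_k\phi=\delta_kS_ku_k$ for $k\ge1$. Also, $S_0\phi-|\cdot|^2/2$ differs from $S_0\psi=2-6S_0u_0$ by a constant. Telescoping gives, for every $J\ge0$,
\[
\psi=\text{constant}-6S_0u_0-\sum_{k=1}^J\delta_kS_ku_k-R_J,\qquad R_J:=S_J\phi-\phi.
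\]
The remainder $R_J$ is $2$-Lipschitz and takes values in $[0,\delta_J]$ on all of $\R^d$. By \eqref{eq:signal},
\begin{equation}\label{eq:decomp}
\frac{t\Delta^2}2\le6\sum_{k=0}^J\delta_k|\Lambda(S_ku_k)|+|\Lambda(R_J)|.
\end{equation}
We take $J=\min\{K,\ \min\{k:\delta_k\le t\Delta^2/4\}\}$. Then $\delta_k>t\Delta^2/8$ for all $k\le J$.

\textbf{Step 3: the remainder.} If $\delta_J\le t\Delta^2/4$, then $|\Lambda(R_J)|\le t\Delta^2/4$. By \eqref{eq:K} and $t\ge\epsilon$, this always happens when $d\le9$.

Otherwise $d\ge10$ and $J=K$. Let $p,q$ be as in Lemma~\ref{lem:entropy}. If $\TV(p,q)>\sqrt{6dt}$, the entropy test rejects with probability at least $9/10$, and we are done. If not, note that adding $\sigma G$ changes each expectation of $R_K$ by at most $2\sigma\sqrt d$. Hence
\[
|\Lambda(R_K)|\le\delta_K\TV(p,q)+4\sigma\sqrt d\le\frac{\Delta^2\sqrt{\epsilon t}}8+\frac{\epsilon\Delta^2}8\le\frac{t\Delta^2}4.
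\]
We may therefore assume that $|\Lambda(R_J)|\le t\Delta^2/4$. By \eqref{eq:decomp} and $\sum_kb_k\le1$, there is a nonrandom $k\le J$ with
\begin{equation}\label{eq:level}
|\Lambda(S_ku_k)|\ge\frac{b_kt\Delta^2}{24\,\delta_k}.
\end{equation}

\textbf{Step 4: the partition retains the signal.} The density of $U_1/2+U_2/4$ is Lipschitz, being the convolution of a bounded function with a function of bounded variation. So the density $\kappa$ of $Z$ is Lipschitz on $\R^d$, and it vanishes outside $B_1$.

Let $g$ be a bounded Borel function on $B_2$, extended by zero. Then $S_kg(x)=\delta_k^{-d}\int g(z)\,\kappa((z-x)/\delta_k)\dd z$. Since $|X^{(t)}-X|\le2t$ and $\delta_k+2t\le L\delta_k$,
\[
|S_kg(X^{(t)})-S_kg(X)|\le\frac{Ct}{\delta_k^{d+1}}\int_{|z-X|\le L\delta_k}|g(z)|\dd z.
\]
Taking expectations, we obtain a constant $C_1\ge1$, depending only on $d$, such that
\begin{equation}\label{eq:stability}
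|\Lambda(S_kg)|\le C_1L^d\,\frac t{\delta_k}\int_{B_2}|g|\dd\mu_k.
\end{equation}

By Proposition~\ref{prop:partition} and Markov's inequality, $e_{\mu_k}(u_k,\cA_k)\le10\eta_k$ with probability at least $9/10$. For $k=0$ this holds surely. On this event, let $f$ attain the minimum that defines $e_{\mu_k}(u_k,\cA_k)$. The values of $S_ku_k$ on $B_1$ depend only on the values of $u_k$ on $B_2$. So \eqref{eq:level} and \eqref{eq:stability}, applied to $g=u_k-f$, give
\[
|\Lambda(S_kf)|\ge\frac{b_kt\Delta^2}{24\,\delta_k}-\frac{b_kt\Delta^2}{48\,\delta_k}\ge\theta_k.
\]
Since $f$ is a $[0,1]$-valued function of the cell label, the label distributions under $P$ and $P_t$ are at least $\theta_k$ apart in total variation. Conditionally on such a partition, the test at level $k$ rejects with probability at least $19/20$. The Type II error is thus at most $3/20$, and the sum of the errors is at most $1/4$.
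\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
\textbf{Step 1: the alternatives are admissible.} Take $n$ so large that $w\le\Delta_d$. Both $P^{(n)}$ and $Q_\bxi=(T_\bxi)_\#P^{(n)}$ are supported in $B_1$. On the support of $P^{(n)}$, define
\begin{equation}\label{eq:psixi}
\psi_\bxi(x)=a\xi_jx_1-x_1^2/2\qquad\text{for } x'\in E_j.
\end{equation}
For $x'\in E_j$ and $y'\in E_i$, the left side of \eqref{eq:criterion} equals
\[
a(\xi_i-\xi_j)y_1+\tfrac12|y'-x'|^2.
\]
This is nonnegative if $i=j$, and at least $-w+2w$ if $i\ne j$. So $T_\bxi$ is optimal. It moves every point of the support by at least $2\Delta_d-w$, which gives $W_2(P^{(n)},Q_\bxi)\ge\Delta_d$.

\textbf{Step 2: removing the truncation.} Define $\bar P$ and $\bar P_\bxi$ like $P^{(n)}$ and $P_\bxi$, but without conditioning on $|x_1|\le w$. Since $w/s\ge2\sqrt{\log n}$,
\[
\TV(\bar P_\bxi,P_\bxi)\le\TV(\bar P,P^{(n)})\le2n^{-2}.
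\]
The corresponding $n$-fold products differ by at most $2/n$, so it is enough to treat $\bar P$ and $\bar P_\bxi$.

\textbf{Step 3: the second moment.} The law of $x'$ is the same under $\bar P$ and $\bar P_\bxi$. Given $x'\in E_j$, the variable $x_1/s$ is $N(0,1)$ under $\bar P$. Under $\bar P_\bxi$ it is $N(\rho\xi_j,1-\rho^2)$, because $a\epsilon/s=\rho$ and $(1-\epsilon)^2=1-\rho^2$. Mehler's formula \citep[Chapter 10]{Erdelyi} gives
\[
\frac{\mathrm d\bar P_\bxi}{\mathrm d\bar P}(x)=\sum_{k\ge0}\rho^kH_k(\xi_j)H_k(x_1/s)\qquad\text{for } x'\in E_j.
\]
For an independent copy $\tilde\bxi$ of $\bxi$, orthonormality yields
\[
\int\frac{\mathrm d\bar P_\bxi}{\mathrm d\bar P}\,\frac{\mathrm d\bar P_{\tilde\bxi}}{\mathrm d\bar P}\dd\bar P=1+\frac1N\sum_{j=1}^N\Gamma_j,
\qquad
\Gamma_j:=\sum_{k\ge1}\rho^{2k}H_k(\xi_j)H_k(\tilde\xi_j).
\]
The $\Gamma_j$ are independent. Cram\'er's inequality states that $|H_k(x)|\le2e^{x^2/4}$ for all $k$ and $x$ \citep[Chapter 10]{Erdelyi}. Together with $\rho^2\le2\epsilon$ and the vanishing Hermite moments of $\xi$, it gives
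\[
|\Gamma_j|\le C\epsilon,\qquad
\E\,\Gamma_j=\sum_{k\ge4d}\rho^{2k}(\E H_k(\xi))^2\le C\epsilon^{4d}.
\]
By Hoeffding's lemma,
\[
1+\chi^2\big(\E_\bxi\bar P_\bxi^{\otimes n}\,\big\|\,\bar P^{\otimes n}\big)
=\E\Big(1+\frac1N\sum_j\Gamma_j\Big)^n
\le\prod_j\E\,e^{n\Gamma_j/N}
\le\exp\Big(Cn\epsilon^{4d}+\frac{Cn^2\epsilon^2}N\Big).
\]
Here $n\epsilon^{4d}\to0$, and $n^2\epsilon^2/N\le C/\log^2n$ by \eqref{eq:N}. The $\chi^2$-divergence tends to zero, and hence so does the total variation distance. For any test, the Type I error plus the Type II error averaged over $\bxi$ is at least one minus that distance.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Take $\Delta_d\le1/4$ as in Section~\ref{sec:lower}. The upper bounds follow by solving the condition of Theorem~\ref{thm:upper} for $\epsilon$. The lower bound in (iii) follows from Theorem~\ref{thm:lower}, since $\cR_n$ is nonincreasing in both $\epsilon$ and $\Delta$.

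For the lower bounds in (i) and (ii), let $P$ have density $g^2$, where $g\ge0$ is $C^1$ and supported in $B_{1/2}$. Let $Q$ be the translate of $P$ by $e_1/2$. Then $W_2(P,Q)=1/2$, and $P_\epsilon$ is the translate of $P$ by $\epsilon e_1/2$. The squared Hellinger distance between $P$ and $P_\epsilon$ is at most $C\epsilon^2$, so $\TV(P^{\otimes n},P_\epsilon^{\otimes n})\le C\sqrt n\,\epsilon$. Hence $\cR_n(P,cn^{-1/2},\Delta)>1/3$ for small $c$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:single}}
\begin{proof}
The upper bound holds for every null, by Theorem~\ref{thm:upper} with $\Delta=(\log n)^{-4}$.

For the lower bound, let $m_0$ be large and put $r_m=1/(10m^2)$ for $m\ge m_0$. Since $\sum_m10r_m<2$, there are disjoint balls in $B_1$ with centers $c_m$ and radii $5r_m$. Let $F_m(x)=c_m+r_mx$, take probability weights $\pi_m\propto m^{-2}$, and define
\[
P^\star=\sum_{m\ge m_0}\pi_m\,(F_m)_\#P^{(2^m)}.
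\]
This measure is absolutely continuous.

Given a large $n$, set $m=\lceil\log_2n\rceil$, and consider the maps $T_\bxi$ built for sample size $2^m$. On the $m$-th component of $P^\star$, put
\[
T=F_m\circ T_\bxi\circ F_m^{-1},\qquad \psi=r_m^2\,\psi_\bxi\circ F_m^{-1},
\]
with $\psi_\bxi$ from \eqref{eq:psixi}. On all other components, put $T=\mathrm{Id}$ and $\psi=0$. Then $|\psi|\le r_m^2$ and $|T-\mathrm{Id}|\le r_m$.

We check \eqref{eq:criterion}. If both points lie in the $m$-th component, it holds by scaling. If neither does, it is trivial. If exactly one does, then $|x-y|\ge4r_m$, and the left side is at least
\[
-r_m^2-r_m|x-y|+\tfrac12|x-y|^2\ge0.
\]
So $T$ is optimal, and for large $n$,
\[
W_2(P^\star,T_\#P^\star)\ge\sqrt{\pi_m}\,r_m\Delta_d\ge c\,m^{-3}\ge(\log n)^{-4}.
\]

Finally, consider the Markov kernel that applies $F_m$ to its input with probability $\pi_m$, and otherwise returns an independent draw from the normalized mixture of the other components. It does not depend on $\bxi$. It sends $P^{(2^m)}$ to $P^\star$, and it sends $P_\bxi$ to the interpolation of $P^\star$ along $T$ at time $\epsilon_{2^m}$. Since $n\le2^m$, Theorem~\ref{thm:lower} and the data processing inequality give
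\[
\cR_n\big(P^\star,\epsilon_{2^m},(\log n)^{-4}\big)\to1.
\]
As $2^m<2n$, we have $\epsilon_{2^m}\ge c\,n^{-8/(d+7)}/\log n$, which proves the lower bound.
\end{proof}

\end{document}
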